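# Linear-time Global Approximation and Optimal Bounds for the (1+1)-ES on Multimodal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (1+1)-ES never accepts a worse point and is usually regarded as a local method. It is shown that in large dimension $d$ it nevertheless performs simulated annealing, with a cooling speed set by its success probability. Consider a smooth function with short-range interactions, given in an unknown coordinate system and having any number of local minima. With a small constant target, the success rule comes within $\varepsilon d$ of the *global* minimum in $O(d)$ evaluations. For the Rastrigin function the dependence on $\varepsilon$ is determined. The best cost that a step-size rule can guarantee, even if it knows the optimum, is $d\exp(\varepsilon^{-D+o(1)})$ for an explicit exponent $D$, and the success rule attains it.

## 1 Introduction

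The (1+1) Evolution Strategy (ES) adds an isotropic normal vector to its current point and keeps the result if it is not worse. Its only free parameter is the step-size. Progress rate theory chooses it to maximize the gain of one iteration, which leads to success probabilities near one fifth and to the rule of that name [1–3].

Jebalia, Auger and Liardet [4] gave this principle a rigorous meaning. For every objective function and all step-sizes, the expected log-distance to a given point decreases by at most a constant $\tau$ per iteration. On the sphere, the step-size maximizing the one-step gain reaches this bound. Linear convergence of implementable success rules has since been proved on several unimodal classes [5–7].

The bound of [4] also covers multimodal functions, but there it is unclear whether any step-size rule comes close to it. The guarantees available for non-convex objectives concern critical points or local minima [8–10]. Classical global convergence theorems wait for a mutation to land near the optimum [11], which takes a time exponential in $d$. Analyses of global search by ESs rely on large populations, either through approximate models on the Rastrigin function [12, 13] or through mean-field limits [14].

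This paper shows that one parent, one offspring and strict elitism suffice for approximate global optimization. Section 2 describes the model and proves that, in large dimension, a step-size rule acts as an annealing schedule. In Section 3 we prove that the success rule reaches any fixed accuracy per coordinate in $O(d)$ iterations, on a broad class of multimodal functions (Theorem 1). This is the same order in $d$ as on the sphere. Section 4 gives, for the Rastrigin function, a lower bound for all step-size rules and a matching upper bound (Theorem 2). It also shows that maximizing the one-step gain fails there. Section 5 relates the proofs to earlier ideas and states their limits.

## 2 Mathematical model for the (1+1)-ES

Let $(\mathcal F_n)$ be a filtration such that $X_0$ is $\mathcal F_0$-measurable. Let $\mathcal N_n$ have law $\mathcal N(0,I_d)$, be $\mathcal F_{n+1}$-measurable and be independent of $\mathcal F_n$. A *step-size rule* is any adapted sequence $\sigma_n\ge0$. It may depend on $f$ and on the position of the optimum. The algorithm is

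$$X_{n+1}=X_n+\delta_n\sigma_n\mathcal N_n,\qquad \delta_n=\mathbf 1\{f(X_n+\sigma_n\mathcal N_n)\le f(X_n)\}.\tag{1}$$

We write $\sigma_n=\ell_n/\sqrt d$. The *success rule with target $p$* is

$$\ell_0=\sqrt\Lambda,\qquad \ell_{n+1}=\min\big\{\sqrt\Lambda,\ \ell_n e^{(\delta_n-p)/\sqrt d}\big\},\qquad \Lambda=\ln(1/p).\tag{2}$$

This is the generalized one-fifth rule [2, 7] with an upper limit on the step-size. It uses comparisons only.

Fix numbers $M_0,s>0$ and functions $b,\omega$ on $(0,1)$, with $\omega(\eta)\to0$ as $\eta\to0$. We call $f:\mathbb R^d\to\mathbb R$ *admissible* if there is a graph on $\{1,\dots,d\}$, with degrees at most $M_0$, for which the following hold.

**(H1)** $f(x)=\|x\|^2+\sum_Q f_Q(x_Q)$, where $Q$ runs over the nonempty cliques. Each $f_Q$ is $C^3$ and is bounded by $M_0$, together with its partial derivatives up to order three.

**(H2)** For each $\eta$, one can delete at most $\eta d$ vertices so that every remaining connected component has at most $b(\eta)$ vertices.

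**(H3)** For each $i$ and all values of the other coordinates, the set $\{x_i:|\partial_if(x)|\le\eta\}$ has Lebesgue measure at most $\omega(\eta)$.

The terms $f_Q$ can cancel $\|x\|^2$ on any prescribed box, so no funnel structure is assumed. Hypothesis (H2) holds for finite-range interactions on any subset of a lattice $\mathbb Z^k$: delete a suitably shifted grid of slabs. Hypothesis (H3) excludes plateaus. By Montel's theorem it is automatic when the $f_Q$ have uniformly bounded holomorphic extensions to a fixed strip. Examples are the Rastrigin function and the frustrated energies $\|x\|^2+\sum_{i\sim j}J_{ij}\cos(x_i-x_j-\theta_{ij})$ on $\mathbb Z^3$ with bounded couplings.

The initial point has law $\mathcal N(x_0,s^2I_d)$, with $\|x_0\|^2\le M_0d$.

### Notations and preliminary results

Unless stated otherwise, the positive constants $c,C$ depend only on $M_0,s,b,\omega$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, all other parameters being fixed. The convergence is uniform in $f$, $x_0$ and the rule.

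By (H1) there is a constant $M\ge2$ such that

$$|f(x)-\|x\|^2|\le Md,\quad |\partial_if(x)-2x_i|\le M,\quad \|\nabla^2f\|\le M,\quad \|\nabla\Delta f\|\le M\sqrt d.\tag{3}$$

Put

$$R=\frac{f-\min f}d,\qquad G=\frac{\|\nabla f\|^2}d,\qquad L=\frac{\Delta f}d,\qquad N_\varepsilon=\inf\{n:R(X_n)\le\varepsilon\}.$$

Then $G\le2MR$ and $|L|\le M$. W.h.p. $R(X_0)\le C$, and by elitism $G(X_n)\le C$ then holds for all $n$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $m(u)=\phi(u)/\Phi(-u)$. For numbers $\ell,G>0$ and $|L|\le M$, define

$$u=\frac{\ell L}{2\sqrt G},\qquad \alpha=\frac{\ell\phi(u)}{\sqrt G},\qquad \gamma=\frac{\ell^2\Phi(-u)}2,\qquad \beta=\frac\alpha\gamma.\tag{4}$$

An index $n$ means evaluation at $\ell_n,G(X_n),L(X_n)$. We set $\alpha_n=\gamma_n=0$ if $\ell_n=0$.

**Lemma 1.** *One has $m(u)-u\ge c/(1+|u|)$ with an absolute constant $c$, and*

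$$\beta G-L=\frac{2\sqrt G}{\ell}(m(u)-u),\qquad \beta(\beta G-L)\le\frac4{\ell^2}.$$

*If $\ell^2\ge G$, then $\alpha G-\gamma L\ge cG\,\Phi(-u)$.*

*Proof.* The function $m(u)-u$ is positive and continuous. It is equivalent to $1/u$ at $+\infty$ and tends to infinity at $-\infty$. This gives the first claim.

The identity follows from $\beta=2m(u)/(\ell\sqrt G)$. Hence $\beta(\beta G-L)=4m(m-u)/\ell^2$. Moreover $1-m(m-u)\geq0$, since this is the variance of a standard normal variable conditioned to exceed $u$.

Finally, $\alpha G-\gamma L=\Phi(-u)\,\ell\sqrt G\,(m-u)$, and $1+|u|\le M\ell/\sqrt G$ when $\ell^2\ge G$. □

Fix $T,K\ge1$. A *schedule* is a measurable map $\kappa=(\alpha,\gamma):[0,T]\to[0,K]^2$. Put $v(t)=\int_0^t\gamma$. The distance between two schedules is the uniform distance between their primitives. For this distance the set of schedules is compact.

Given a Brownian motion $W$ independent of $X_0$, define pathwise, for all $\kappa$ at once,

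$$Y^\kappa_t=X_0-\int_0^t\alpha(t')\nabla f(Y^\kappa_{t'})\,dt'+\sqrt2\,W_{v(t)}.\tag{5}$$

This is Langevin annealing at inverse temperature $\beta=\alpha/\gamma$. For deterministic $\kappa$ and $F\in\{R,G,L\}$, let $\bar F^\kappa(t)=E F(Y_t^\kappa)$. We usually omit $\kappa$. Itô's formula gives

$$\bar R'=\gamma\bar L-\alpha\bar G.\tag{6}$$

**Lemma 2.** *For $F\in\{R,G,L\}$, the maps $(\kappa,t)\mapsto\bar F^\kappa(t)$ are equicontinuous, uniformly in $d$ and $f$. Moreover $\sup_{\kappa,t}|F(Y^\kappa_t)-\bar F^\kappa(t)|\to0$ in probability.*

*Proof.* Here constants may depend on $T$ and $K$. Let $\Xi=\sqrt d+\|X_0\|+\sup_{[0,KT+1]}\|W\|$, and let $\Omega$ be the modulus of continuity of $W$ on this interval. Summing over coordinates shows that $E\,\Xi^2\le Cd$, and that $E\,\Omega(\eta)^2/d\to0$ as $\eta\to0$, uniformly in $d$.

Gronwall's lemma gives $\|Y_t^\kappa\|\le C\Xi$. Put $Z_\eta=\eta\Xi+\Omega(K\eta)$ for $\eta\le1$. Then $\|Y^\kappa_t-Y^\kappa_{t'}\|\le CZ_\eta$ whenever $|t-t'|\le\eta$.

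Let $\kappa,\tilde\kappa$ be at distance at most $\eta^2$. Cut $[0,T]$ into intervals of length $\eta$, and on each of them replace $Y^{\tilde\kappa}$ by its initial value. This gives $\|\int_0^t(\alpha-\tilde\alpha)\nabla f(Y^{\tilde\kappa})\|\le CZ_\eta$. By Gronwall's lemma, $\|Y^\kappa_t-Y_t^{\tilde\kappa}\|\le CZ_\eta$.

By (3), $\|\nabla F(x)\|\le C(\sqrt d+\|x\|)/d$. The corresponding increments of $F(Y^\kappa_t)$ are therefore all bounded by the single variable $C\Xi Z_\eta/d$. Its expectation tends to zero with $\eta$, uniformly in $d$. This proves equicontinuity and, by compactness, reduces the second claim to finitely many pairs $(\kappa,t)$.

For a fixed pair, each Euler approximation of $Y_t^\kappa$ is a function of a standard normal vector with Lipschitz constant at most $e^{MKT}(s^2+2KT)^{1/2}$. The Gaussian Poincaré inequality and a passage to the limit give $\operatorname{Var}F(Y_t^\kappa)\le C/d$. □

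**Proposition 1.** *Suppose that, at each step, either $\ell_n=0$ or*

$$\ell_n\le\ln d,\qquad 1/K\le G(X_n)\le K,\qquad \alpha_n,\gamma_n\le K.$$

*Let $\kappa$ be the random schedule equal to $(\alpha_n,\gamma_n)$ on $[n/d,(n+1)/d)$.*

1. *For large $d$, $|P(\delta_n=1\mid\mathcal F_n)-\Phi(-u_n)|\le d^{-1/4}$ whenever $\ell_n>0$.*
2. *For $F\in\{R,G,L\}$, $\sup_{t\le T}|F(X_{\lfloor td\rfloor})-\bar F^\kappa(t)|\to0$ in probability.*

In part 2, the deterministic function $\kappa\mapsto\bar F^\kappa$ is evaluated at the realized schedule. Any statement about deterministic schedules can thus be applied run by run.

*Proof.* Condition on $\mathcal F_n$, assume $\ell_n>0$, and drop the index $n$. Let $e=\nabla f(X)/\|\nabla f(X)\|$ and $\xi=\langle e,\mathcal N\rangle$. Write

$$f(X+\sigma\mathcal N)-f(X)=\ell\sqrt G\,\xi+\rho(\mathcal N).$$

Since $\|\nabla\rho(z)\|\le M\sigma^2\|z\|$, the Poincaré inequality gives $\operatorname{Var}\rho\le M^2\ell^4/d$. Also

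$$E\rho=\tfrac12\int_0^{\sigma^2}E\,\Delta f(X+\sqrt t\,\mathcal N)\,dt,$$

which by (3) differs from $\ell^2L/2$ by at most $M\ell^3/\sqrt d$. The increment of $f$ is therefore $\ell\sqrt G(\xi+u+\zeta)$, with $E\zeta^2=O(\ln^4d/d)$. For $\tilde\delta=\mathbf 1\{\xi\le-u\}$ and large $d$, we obtain

$$P(\delta\ne\tilde\delta)\le P(|\xi+u|\le d^{-1/3})+P(|\zeta|\ge d^{-1/3})\le d^{-1/4}.$$

This proves part 1.

Let $\xi'$ be a new independent standard normal variable. Then $\tilde{\mathcal N}=\mathcal N+(\xi'-\xi)e$ is standard normal and independent of the past and of $\xi$. We have

$$\sigma\delta\mathcal N=\sigma\tilde\delta\tilde{\mathcal N}+\sigma\tilde\delta(\xi-\xi')e+\sigma(\delta-\tilde\delta)\mathcal N.$$

The second term has mean $-\sigma\phi(u)e=-\alpha\nabla f(X)/d$ and second moment at most $2\sigma^2$. By Cauchy–Schwarz, the third has a mean of norm at most $\sigma d^{-1/8}$ and second moment at most $2\ell^2d^{-1/8}$. Doob's inequality gives, in probability and uniformly for $n\le Td$,

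$$X_n=X_0-\frac1d\sum_{k<n}\alpha_k\nabla f(X_k)+\sum_{k<n}\sigma_k\tilde\delta_k\tilde{\mathcal N}_k+o(\sqrt d).$$

Using an independent Brownian bridge, complete each $\tilde{\mathcal N}_k$ to a Brownian path on $[0,1]$, and rescale this path to duration $\sigma_k^2\tilde\delta_k/2$. Concatenate the paths for $k\le Td$ and continue with an independent Brownian motion. Each duration is determined before its path is drawn. By Lévy's characterization, the result $W$ is a Brownian motion independent of $X_0$.

The last sum equals $\sqrt2\,W_{t_n}$, where $t_n=\sum_{k<n}\sigma_k^2\tilde\delta_k/2$. The difference $t_n-v(n/d)$ is a martingale with variance $O(\ln^4d/d)$. By the bound on $\Omega$, the path $X_{\lfloor td\rfloor}$ satisfies (5) up to a uniform error $o(\sqrt d)$. By Gronwall's lemma it stays within $o(\sqrt d)$ of $Y^\kappa_t$, and Lemma 2 gives part 2. □

## 3 Upper bounds for the (1+1)-ES on multimodal functions

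The ES stalls only when $G$ becomes small. We show that a small $G$ forces a low entropy, and that long steps keep the entropy high until the global minimum is nearly reached.

For a density $\mu$ with finite second moment and finite entropy $H(\mu)=-\int\mu\ln\mu$, put

$$h(\mu)=\frac{H(\mu)}d,\qquad I_\beta(\mu)=\frac1d\int\|\nabla\ln\mu+\beta\nabla f\|^2d\mu .$$

Let $\pi_\beta$ be the probability density proportional to $e^{-\beta f}$, and let KL denote relative entropy. We use three classical facts [15, 16].

**(F1)** A density on $\mathbb R^n$ with Fisher information $J$ has entropy at least $\frac n2\ln(2\pi en/J)$, hence at least $-J$ (Stam's inequality).

**(F2)** Let $\pi$ be a product of densities proportional to $\exp(-\beta\|y\|^2-V_i(y))$, where each $V_i$ has oscillation at most $\Gamma$. Then $\mathrm{KL}(\mu|\pi)\le\frac{e^\Gamma}{4\beta}\int\|\nabla\ln(\mu/\pi)\|^2d\mu$. This combines the Gaussian log-Sobolev inequality, the Holley–Stroock perturbation lemma and tensorization.

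**(F3)** On an interval where $\alpha,\gamma$ are positive constants, the law $\mu_t$ of $Y_t$ satisfies $\frac{d}{dt}\mathrm{KL}(\mu_t|\pi_\beta)=-\gamma\, d\, I_\beta(\mu_t)$ (de Bruijn's identity).

Call a schedule *simple* on an interval if it is positive and piecewise constant there. By (F3) and (6), the function $h(t)=h(\mu_t)$ is then absolutely continuous, with

$$h'=\gamma I_\beta(\mu_t)+\beta\bar R'=\gamma\big(I_\beta(\mu_t)-\beta(\beta\bar G-\bar L)\big).\tag{7}$$

**Lemma 3.** *For each $h_0\in\mathbb R$ there is $G_0\in(0,1]$ such that $h(\mu)\ge h_0$ implies $\int G\,d\mu\ge G_0$.*

*Proof.* For $q\ge1$, nonnegativity of relative entropy gives

$$h(\mu)\le q\int G\,d\mu+\frac1d\ln\int e^{-q\|\nabla f\|^2}dx.$$

By (3), $e^{-(\partial_if)^2}\le\psi(x_i)$, where $\psi(t)=\exp(-((2|t|-M)^+)^2)$. Let $C_0=\int\psi\ge1$. By (H3),

$$\int e^{-q(\partial_if)^2}dx_i\le w(q):=\inf_\eta\big(\omega(\eta)+C_0e^{-(q-1)\eta^2}\big),$$

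and $w(q)\to0$ as $q\to\infty$.

Choose a set $S$ of at least $d/(M_0+1)$ pairwise nonadjacent vertices. For $i\notin S$, bound $e^{-q(\partial_if)^2}$ by $\psi(x_i)$. For $i\in S$, the function $\partial_if$ involves no other coordinate of $S$. Integrating first over $x_S$, we get $\int e^{-q\|\nabla f\|^2}dx\le w(q)^{|S|}C_0^d$. For large $q$ this is at most $e^{(h_0-1)d}$, and we take $G_0=1/q$. □

**Lemma 4.** *Let $\varepsilon>0$ and $h_1=\min\{-1-2M,\ \frac12\ln(\varepsilon/M)-1\}$. For each $\beta_1\ge1$ there is $\iota\in(0,1]$ such that*

$$\int R\,d\mu\ge\varepsilon,\qquad 0<\beta\le\beta_1,\qquad I_\beta(\mu)\le\iota$$

*together imply $h(\mu)\ge h_1$.*

The essential point is that $h_1$ does not depend on $\beta_1$.

*Proof.* Let $X$ have law $\mu$. For a set $S$ of coordinates, let $J_S=\int\|\nabla_S\ln\mu\|^2d\mu$. This bounds the Fisher information of $X_S$. Integration by parts gives

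$$J_S+\beta^2E\|\nabla_Sf(X)\|^2\le\iota d+2\beta M|S|.\tag{8}$$

If $\beta\le1$, take for $S$ all the coordinates. Then (F1) gives $h(\mu)\ge-1-2M$.

Now let $\beta\ge1$. Take the set $S$ deleted in (H2), for a value $\eta$ chosen below, and require $\iota\le\eta$. Let $x^*$ be a global minimizer. By (3), $|x_i-x_i^*|\le|\partial_if(x)|/2+M$. Thus (8) and (F1) give

$$H(X_S)\ge-C\beta\eta d,\qquad E\|X_S-x_S^*\|^2\le C\eta d.$$

A clique meets at most one component of the complement of $S$. Hence $\pi_\beta(\cdot|x_S)$ is a product as in (F2), with $\Gamma=C\beta_1b(\eta)$. Requiring also $\iota\le e^{-\Gamma}$, we obtain

$$d\ \ge\ E\,\mathrm{KL}\big(\mu(\cdot|X_S)\,\big|\,\pi_\beta(\cdot|X_S)\big)=-H(X_{S^c}|X_S)+\beta Ef(X)+E\ln Z(X_S),$$

where $Z(x_S)=\int e^{-\beta f}dx_{S^c}$. Since $f(x)\le\min f+M\|x-x^*\|^2/2$,

$$\ln Z(x_S)\ge-\beta\min f-\frac{\beta M}2\|x_S-x^*_S\|^2-\frac d2\ln(\beta M).$$

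Adding $H(X_S)$ and $H(X_{S^c}|X_S)$ yields

$$h(\mu)\ge\beta\varepsilon-C\beta\eta-\tfrac12\ln(\beta M)-1.$$

Choose $\eta$ with $C\eta\le\varepsilon/2$, and use $\beta\varepsilon\ge\ln(\beta\varepsilon)$. □

**Proposition 2.** *For each $\varepsilon>0$ there are constants $\iota,G_0,\beta_1>0$ and $h_0$, independent of $d,f,T,K$, with the following property. Suppose that on $[0,t_*)$ the schedule is simple, $\bar R\ge\varepsilon$ and $\beta(\beta\bar G-\bar L)\le\iota$. Then $h\ge h_0$ and $\bar G\ge G_0$ on $[0,t_*]$, and $\beta\le\beta_1$ on $[0,t_*)$.*

*Proof.* We have $h(0)=\frac12\ln(2\pi es^2)$. Set $h_0=\min\{h_1,h(0)\}-1$. Take $G_0$ from Lemma 3, then $\beta_1=(1+M)/G_0$, then $\iota$ from Lemma 4.

If $h(t)\ge h_0$, then $\bar G\ge G_0$. It follows that $\beta^2G_0\le1+\beta M$, so $\beta\le\beta_1$. If moreover $h(t)<h_1$, Lemma 4 forces $I_\beta(\mu_t)>\iota$, and (7) gives $h'\ge0$. Thus $h$ cannot pass from $h_0+1$ down to $h_0$. □

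The next lemma describes the schedule produced by the success rule. To *freeze* the algorithm at a stopping time $\nu$ means to set $\ell_n=0$ for $n\ge\nu$.

**Lemma 5.** *There are $c,C,p_0>0$ with the following property. Let $p\le p_0$ and $G_*\in(0,1]$. Run (2) and freeze it at a stopping time $\nu$ such that $G(X_n)\ge G_*$ for $n<\nu$. Then the approximation of Proposition 1(2) holds. Moreover, w.h.p., $\nu\le Cd/(pG_*)$, and on $[0,\nu/d)$ the schedule is simple and satisfies*

$$\beta(\beta\bar G-\bar L)\le\frac C{\Lambda\bar G},\qquad \beta\bar G-\bar L\ge\frac{c\bar G}\Lambda.\tag{9}$$

*Proof.* On the event $R(X_0)>C$, of vanishing probability, freeze at time $0$. Proposition 1 then applies for any fixed $T$, with $K$ depending on $p$ and $G_*$. By its first part and Azuma's inequality, w.h.p.

$$\Big|\sum_{n\le k<n'}(\delta_k-\Phi(-u_k))\Big|\le\frac p2(n'-n)+\ln^2d\qquad\text{for all }n<n'\le\min(\nu,Td).\tag{10}$$

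Put $\ell_n^*=(c_1\Lambda G(X_n))^{1/2}$, with $c_1\le M^{-2}$ so small that $\ell_n^*\le\sqrt\Lambda/2$. If $\ell_n<\ell_n^*$, the upper limit in (2) is inactive at that step. In that case we also have $\Phi(-u_n)\ge\Phi(-\sqrt\Lambda/2)\ge2p$, provided $p_0$ is small.

Suppose that $\ell_{n'}<\ell^*_{n'}$, with $n'<\nu$ and $n'\le Td$. Let $n<n'$ be the last index with $\ell_n\ge\ell_n^*$. By (10),

$$\ln\frac{\ell^*_{n'}}{\ell^*_n}\ \ge\ \ln\frac{\ell_{n'}}{\ell_n}\ \ge\ \frac{p(n'-n)/2-\ln^2d-2}{\sqrt d}.$$

The left side is bounded, so $n'-n=O(\sqrt d)$. Proposition 1 and Lemma 2 then give $G(X_{n'})=G(X_n)+o(1)$. Hence $\ell_{n'}\ge(1-o(1))\ell^*_{n'}$. We conclude that

$$c\Lambda G(X_n)\le\ell_n^2\le\Lambda\qquad(n<\nu,\ n\le Td).$$

We may assume $c\Lambda\ge1$. Lemma 1 now gives (9) with $G(X_n),L(X_n)$ in place of $\bar G,\bar L$. The quantities $G(X_n),\alpha_n,\gamma_n$ lie between positive constants independent of $d$. The errors $o(1)$ of Proposition 1 can therefore be absorbed in $c$ and $C$.

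Finally, suppose that $\nu>N=\lfloor Td\rfloor$. By (2),

$$\sum_{k<N}(\delta_k-p)\ge\sqrt d\,\ln(\ell_N/\ell_0)=-O(\sqrt d).$$

So (10) gives $\sum_{k<N}\Phi(-u_k)\ge pN/3$. By (6) and Lemma 1, $\bar R(0)\ge cG_*pT-o(1)$. This is impossible for $T=C/(pG_*)$ with $C$ large. □

**Theorem 1 (Global approximation in linear time).** *For every $\varepsilon>0$ there is $p_\varepsilon>0$ with the following property. For each $p\le p_\varepsilon$ there is $T<\infty$ such that, on every admissible function, the (1+1)-ES with the success rule (2) satisfies*

$$f(X_{\lceil Td\rceil})\le\min f+\varepsilon d\qquad\text{w.h.p.}$$

*The numbers $p_\varepsilon$ and $T$ do not depend on $d$ or $f$. The same conclusion holds for the constant step-size $\ell/\sqrt d$, for every sufficiently large $\ell$, with $T$ depending on $\ell$.*

*Proof.* Take $\iota$ and $G_0$ from Proposition 2 applied with $\varepsilon/2$. Let $\nu$ be the first $n$ such that $R(X_n)\le\varepsilon$ or $G(X_n)<G_0/2$. By Lemma 5, w.h.p. $\nu\le Cd/(pG_0)$, and on $[0,\nu/d)$

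$$\bar R\ge\varepsilon/2,\qquad \beta(\beta\bar G-\bar L)\le\frac{3C}{\Lambda G_0}.$$

The last bound is at most $\iota$ when $p$ is small. Proposition 2 gives $\bar G(\nu/d)\ge G_0$, hence $G(X_\nu)\ge G_0/2$ w.h.p. By the definition of $\nu$, we must have $R(X_\nu)\le\varepsilon$.

For a large constant $\ell$, freeze at the same time $\nu$. Before time $\nu/d$, Lemma 1 and Proposition 1 give $\beta(\beta\bar G-\bar L)\le5/\ell^2\le\iota$. They also bound $-\bar R'$ below by a positive constant, which bounds $\nu/d$. The proof ends as before. □

*Remark 1.* Both rules are invariant under rotations of the search space and increasing transformations of $f$. Theorem 1 therefore covers every function obtained in this way from an admissible one. The order $d$ cannot be improved even on the sphere, by [4, Theorem 1] and the bound $\tau\le1/d$ of [6, Lemma 4].

## 4 The Rastrigin function and the optimal bounds

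Let $f(x)=\sum_ig(x_i)$, where $g(y)=y^2+A(1-\cos2\pi y)$ and $A\ge1$. This function is admissible for the graph without edges.

The derivative $g'$ is positive on $(0,\frac12]$ and at $1$. It is strictly convex on $[\frac12,1]$ and negative at $\frac34$. So it has exactly two zeros in $(0,1]$, both simple: a local maximum $y_1\in(\frac12,\frac34)$ and a local minimum $y_2\in(\frac34,1)$ of $g$. Put

$$B_0=g(y_1),\qquad B_1=g(y_1)-g(y_2),\qquad D=\frac{B_1}{g(y_2)},\qquad r=\frac{y_1+y_2}2.$$

For the usual value $A=10$, one finds $D\approx19.35$.

With $\lambda=g''(0)=2+4\pi^2A$, we have

$$y^2\le g\le\lambda y^2/2,\qquad\lambda-4\pi^2g\le g''\le\lambda,\qquad 2\lambda g-Cg^2\le g'^2\le2\lambda g,\tag{11}$$

$$g(y)-g(z)\le B_1\qquad(0\le y\le z).\tag{12}$$

To check (12), note that subtracting $1$ from both $y$ and $z$ does not decrease the left side. We may thus assume $y<1$, so that $g(y)\le B_0$. If $z\le y_1$, the left side is at most $0$. Otherwise $g(z)\ge g(y_2)$.

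In this section the coordinates of $X_0$ are i.i.d. normal, and $Y$ denotes one coordinate of (5). Its generator is $\mathcal L=\gamma\partial^2-\alpha g'\partial$, and $\bar R,\bar G,\bar L$ do not depend on $d$. Variation of constants gives

$$|Y_t-Z_t|\le\pi A,\qquad Z_t\text{ normal},\qquad\operatorname{Var}Z_t\ge s^2e^{-4\int_0^t\alpha}.\tag{13}$$

Hence $\bar R>0$. When $\bar R\le1$, each moment of $Y_t$ is bounded in terms of $A$.

A schedule is *elitist* if $\bar R$ is nonincreasing. Then $k(t)=1/(2\bar R(t))$ is nondecreasing. By (6) and (11), $\alpha\lambda/k\ge\gamma(\lambda-2\pi^2/k)$, so that

$$\alpha\ge(k-1)\gamma\quad\text{a.e.}\tag{14}$$

*Stage $j$* is the time interval on which $\lfloor k\rfloor=j$. The *length* of $[t_0,t_1]$ will always mean $v(t_1)-v(t_0)$.

In Lemmas 6–8 the schedule is elitist and $j\ge j_0$ is an integer. The threshold $j_0$ and all constants depend only on $A$. Define

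$$\chi_j^0(y)=e^{(j-\sqrt j)\,(g(|y|\wedge y_1)-B_0)},\qquad \chi^1_j(y)=e^{(j-\sqrt j)\,(g((|y|\vee y_1)\wedge y_2)-B_0)}.$$

These functions are $C^1$ and piecewise $C^2$. They take values in $(0,1]$ and are nonincreasing in $j$. The first equals $1$ for $|y|\ge y_1$, and the second equals $1$ for $|y|\le y_1$.

**Lemma 6.** *When $k\ge j$, one has $\mathcal L\chi_j^i\le\gamma\, e^{-jB_i+C_1\sqrt j}$ for $i=0,1$.*

*Proof.* Where $\chi^i_j$ is not constant, (14) gives

$$\mathcal L\chi_j^i\le\gamma(j-\sqrt j)\,\chi_j^i\,\big(g''-(\sqrt j-1)g'^2\big).$$

This can be positive only if $g''>0$ and $g'^2\le C/\sqrt j$. Since $g''(y_1)<0$, such a point lies near the bottom of the well, which is $0$ for $i=0$ and $\pm y_2$ for $i=1$. There $g-B_0\le-B_i+Cg'^2\le-B_i+C/\sqrt j$. □

When few coordinates lie in wrong wells, (14) is almost an equality.

**Lemma 7.** *Suppose that $j\le k\le j+2$ and $P(|Y_t|\ge r)\le j^{-2}$ on $[t_0,t_1]$. Then, at almost all times $t\le t_1$ with $v(t)-v(t_0)\ge j$,*

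$$\alpha\le(j+C\sqrt j)\gamma+j|\bar R'|.\tag{15}$$

*Proof.* By (14), $\mathcal Lg^3\le\gamma\Psi$, where $\Psi=6gg'^2+3g^2(g''-(j-1)g'^2)$. We bound $\Psi$ in three regions.

- For $|y|\le y_1/2$ we have $cg\le g'^2\le2\lambda g$. Thus $\Psi\le Cg^2-cjg^3\le Cj^{-2}-g^3$.
- For $y_1/2\le|y|\le r$ we have $\Psi\le3g^2(g''-jg'^2/2)\le-cg^3$. Indeed, $g'$ vanishes there only at $\pm y_1$, where $g''<0$.
- For $|y|\ge r$, the bound $g'^2\ge g-C$ gives $\Psi\le3g^2(C-g)\le C-g^3$.

Hence $(Eg^3(Y_t))'\le\gamma\,(Cj^{-2}-cEg^3(Y_t))$. At the times considered, it follows that $Eg^3\le Cj^{-2}$. By Cauchy–Schwarz, $Eg^2\le(\bar R\,Eg^3)^{1/2}\le Cj^{-3/2}$. Now (11) gives $\bar G\ge(\lambda/j)(1-C/\sqrt j)$. Insert this and $\bar L\le\lambda$ into $\alpha=(\gamma\bar L+|\bar R'|)/\bar G$. □

**Lemma 8.** *Suppose that $j\le k\le j+2$ and that (15) holds on an interval $[t_0,t_1]$ of length $V$.*

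1. *If $V\ge j^2$, then, given any value of $Y_{t_0}$, the event $\max_{[t_0,t_1]}|Y|\ge r$ has probability at least $e^{-jB_0-C\sqrt j}$.*
2. *If $j|\bar R'|\le\gamma$ on the interval, then $Y$ avoids $0$ there with probability at most $C\Gamma_je^{-V/\Gamma_j}$, where $\Gamma_j=e^{jB_1+C_2\sqrt j}$.*

*Proof.* 1. By (14) and (15) we can write $\alpha=\alpha_0+\alpha_1$, where

$$|\alpha_0-j\gamma|\le C\sqrt j\,\gamma,\qquad \alpha_1\ge0,\qquad \int_{t_0}^{t_1}\alpha_1\le1/j.$$

By symmetry, assume $0\le Y_{t_0}<r$. Let $\theta$ be the exit time from $(-j^{-2},r)$.

On that interval, $\mathcal L(y-y_1)^2\ge2\gamma-C\alpha j^{-2}\ge\gamma-\alpha_1$, because $g'(y)(y_1-y)\ge0$ on $[0,r]$. From any starting point and time, the expected length elapsed before $\theta\wedge t_1$ is thus at most $2$. Markov's inequality, applied to successive intervals of length $4$, gives $P(\theta>t_1)\le2^{-\lfloor j^2/4\rfloor}$.

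Let $\psi(y)=\int_{-j^{-2}}^y\exp(jg(z)+C'\sqrt j\,z)\,dz$. For $C'$ large, $\gamma\psi''-\alpha_0g'\psi'\ge0$ on $[-j^{-2},r]$. We also have $g'\psi'\le Cj\psi$ there, since this holds at the left endpoint and $(g'\psi')'\le Cj\psi'$. Therefore $\psi(Y_t)\exp(Cj\int_{t_0}^t\alpha_1)$ is a submartingale up to time $\theta\wedge t_1$, and

$$\psi(0)\le C\psi(r)\big(P(\theta\le t_1,\ Y_\theta=r)+P(\theta>t_1)\big).$$

The claim follows from $\psi(0)\ge j^{-2}/2$ and $\psi(r)\le2e^{jB_0+C'\sqrt j}$.

2. Now $|\alpha-j\gamma|\le C\sqrt j\,\gamma$. Define $U$ on $[0,\infty)$ by $U'=jg'-C\sqrt j\,|g'|$, so that $\alpha g'\ge\gamma U'$. Put

$$w(y)=1+\int_0^{|y|}\!\int_x^\infty(1+z^2)\,e^{U(x)-U(z)}\,dz\,dx.$$

Then $\mathcal Lw\le-\gamma(1+y^2)$ for $y\ne0$. The negative part of $g'$ is integrable on $[0,\infty)$. For $0\le x\le z$, (12) therefore gives

$$U(x)-U(z)\le(j-C\sqrt j)(g(x)-g(z))+C\sqrt j\le jB_1+C\sqrt j+x^2-z^2.$$

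Hence $1\le w\le\Gamma_j(1+y^2)$ for a suitable $C_2$. So $w(Y_t)e^{(v(t)-v(t_0))/\Gamma_j}$ is a supermartingale until $Y$ hits $0$. Its initial expectation is at most $C\Gamma_j$, which proves the claim. □

The next two propositions give the two sides of the optimal bound for the diffusion.

**Proposition 3.** *There is $s_0=s_0(A)>0$ with the following property. Let $Y_0\sim\mathcal N(0,s^2)$ with $0<s\le s_0$, and let $V\ge3$. Every elitist schedule with $v(T)\le V$ satisfies*

$$\bar R(T)\ge c(s)\,V^{-1/D}e^{-C\sqrt{\ln V}},$$

*with constants independent of $T$ and $K$.*

*Proof.* Since $k(0)\ge1/(\lambda s^2)$, all stage indices are as large as we wish when $s_0$ is small. Call stage $i$ *long* if its length is at least $\Theta_i=\exp(iB_1-(C_1+1)\sqrt i)$.

If no stage is long, put $t_0=0$. Otherwise let $j$ be the last long stage, and let $[t_0,t_1]$ be a final part of it of length exactly $\Theta_j$. In both cases let $q=P(\max_{[t_0,T]}|Y|\ge r)$.

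Let $\theta$ be the first time from $t_0$ on at which $|Y|\ge r$. Apply Lemma 6 to $\chi_i^1$ on the successive stages $i$ after $\theta$, recalling that $\chi^1_{i+1}\le\chi^1_i$. With $i_0=\lfloor k(0)\rfloor$, we get on $\{\theta\le T\}$

$$P(|Y_T|\le y_1\mid \theta,Y_\theta)\le\chi^1_{i_0}(r)+\sum_{i\ge i_0}e^{-\sqrt i}\le\frac12.$$

Since $g\ge1/4$ for $|y|\ge y_1$, it follows that $\bar R(T)\ge q/8$.

If no stage is long, then $q\ge P(|Y_0|\ge r)$ and the claim follows. Otherwise, either $q\ge j^{-2}$ or Lemma 7 applies on $[t_0,t_1]$. In the second case (15) holds on at least $\Theta_j/(2j^2)$ consecutive intervals of length $j^2$. Lemma 8(1) and the Markov property give

$$q\ge\frac12\min\Big\{1,\ \frac{\Theta_j}{2j^2}\,e^{-jB_0-C\sqrt j}\Big\}.$$

In either case $q\ge e^{-jg(y_2)-C\sqrt j}$. Finally, $\Theta_j\le V$ implies $j\le(\ln V)/B_1+C\sqrt{\ln V}$. □

**Proposition 4.** *Fix the normal law of $Y_0$ and $\eta>0$, and let $\Lambda$ be large enough. Suppose that on $[0,t_*)$ the schedule is simple and satisfies (9), and that*

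$$\bar R\ge\Lambda^{-1/D+\eta},\qquad\bar G\ge\frac{\bar R}{2\ln^2\Lambda}$$

*there. Then $\bar G(t_*)\ge2\bar R(t_*)/\ln^2\Lambda$.*

*Proof.* Constants may now depend on the law of $Y_0$. By (9) the schedule is elitist up to $t_*$. When $\bar R\le1$, (11) gives $\beta\bar G\ge\bar L\ge2$. We also have $-\bar R'\ge c\gamma\bar R/(\Lambda\ln^2\Lambda)$ throughout. Consequently

$$|\bar R'|\le C\gamma/\Lambda\ \text{ when }\bar R\le1,\qquad v(t_*)\le C\Lambda\ln^3\Lambda.\tag{16}$$

We use the pointwise bound $g\le C_3(jg'^2+\chi_j^0)$. It holds because $g'^2\ge cg/j$ for $|y|\le y_1-j^{-1/2}$, while elsewhere $\chi^0_j\ge c$ and $g\le g'^2+C$. The conclusion therefore follows as soon as

$$E\chi_j^0(Y_{t_*})\le\bar R(t_*)/(2C_3)\quad\text{for some }j\text{ with }j_0\le j\le C\ln\Lambda.\tag{17}$$

Call a time $t$ *clean* if $E\chi_j^0(Y_t)\le j^{-2}/2$ for $j=\lfloor k(t)\rfloor$. Fix a large integer $j_1>k(0)$, independent of $\Lambda$.

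*Step 1: a first clean time.* While $k\le j_1+1$, (9) gives $\beta(\beta\bar G-\bar L)=O(\ln^2\Lambda/\Lambda)$. Proposition 2 then gives $\bar G\ge G_0$, $h\ge h_0$ and $\beta\le\beta_1$, with constants independent of $\Lambda$. This proves the proposition if $k(t_*)\le j_1+1$.

Otherwise stage $j_1$ is completed before $t_*$. By (16), its length is at least a constant times $\Lambda$. On this stage $h$ is also bounded above, since $EY^2\le1$. So (7) shows that the integral of $\gamma I_\beta$ over the stage is $O(1)$. Hence $I_\beta=O(1/\Lambda)$ at some time $t$ of the stage, and at that time $j_1-1\le\beta\le\beta_1$.

By (F2) and Pinsker's inequality, the law of $Y_t$ is within $O(\Lambda^{-1/2})$ in total variation of the density proportional to $e^{-\beta g}$. By (11), this density gives mass at most $\sqrt\lambda\,e^{-\beta/16}$ to $\{g\ge1/8\}$. Outside that set $\chi^0_{j_1}\le e^{-j_1/2}$, because $B_0>2$. Thus $t$ is clean, provided first $j_1$ and then $\Lambda$ are large.

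*Step 2: propagation.* Let $V_j=j+j^2\Gamma_j$. Let $j_2$ be the largest integer $j$ with $j^3V_j\le\Lambda$, so that $j_2\sim(\ln\Lambda)/B_1$.

Let $t$ be a clean time in a stage $j\in[j_1,j_2]$. Define $t'$ by $v(t')-v(t)=V_j$, or put $t'=t_*$ if $t_*$ comes first. By (16), $\bar R$ decreases by at most $Cj^{-3}$ on $[t,t']$, so $k\le j+2$ there. By Lemma 6, throughout this interval

$$P(|Y|\ge r)\le E\chi_j^0(Y)\le\tfrac12j^{-2}+V_je^{-jB_0+C_1\sqrt j}\le j^{-2}.$$

If $t'=t_*$, this gives (17), since $\bar R\ge1/(2j+4)$.

Otherwise Lemma 7 applies, and (16) gives $j|\bar R'|\le\gamma$. By Lemma 8(2), $Y$ hits $0$ during $[t,t']$, except with probability $C\Gamma_je^{-j^2}$. Applying Lemma 6 from the hitting time, we get

$$E\chi_j^0(Y_{t'})\le C\Gamma_je^{-j^2}+\chi^0_j(0)+V_je^{-jB_0+C_1\sqrt j}\le e^{-jg(y_2)+C\sqrt j}.\tag{18}$$

Since $\chi_j^0$ is nonincreasing in $j$, the time $t'$ is clean and the argument can be repeated. Each complete round has length at least one. After finitely many rounds we therefore either obtain (17) or leave stage $j_2$. In the latter case (18) holds with $j\in\{j_2-1,j_2\}$.

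*Step 3: the last stages.* Keep this value of $j$. By Lemma 6, (16) and (18),

$$E\chi_j^0(Y_{t_*})\le e^{-jg(y_2)+C\sqrt j}+C\Lambda\ln^3\Lambda\;e^{-jB_0+C_1\sqrt j}=\Lambda^{-1/D+o(1)}$$

as $\Lambda\to\infty$. Since $\bar R(t_*)\ge\Lambda^{-1/D+\eta}$, this gives (17). □

It remains to transfer the two propositions to the algorithm.

**Theorem 2 (Optimal bounds on the Rastrigin function).** *Let $0<\eta<D$.*

1. *Let $X_0\sim\mathcal N(0,s^2I_d)$ with $0<s\le s_0$. For all sufficiently small $\varepsilon$, every step-size rule satisfies*
$$N_\varepsilon>d\exp(\varepsilon^{-D+\eta})\qquad\text{w.h.p.}$$
2. *Let the coordinates of $X_0$ be i.i.d. with any fixed nondegenerate normal law. For all sufficiently small $\varepsilon$, the success rule with target $p=\exp(-\varepsilon^{-D-\eta})$ satisfies*
$$N_\varepsilon\le d\exp(2\varepsilon^{-D-\eta})\qquad\text{w.h.p.}$$

*Proof.* 1. Put $T=\exp(\varepsilon^{-D+\eta})$. W.h.p. $R(X_0)\le1$, and then $R(X_n)\le1$ for all $n$. This implies $\sum_i\cos(2\pi X_{n,i})\ge0$, $L(X_n)\ge2$ and $G(X_n)\le2\lambda$. Substituting $\ell=2u\sqrt G/L$ in (4) gives

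$$\alpha_n=\frac{2u_n\phi(u_n)}{L(X_n)}\le1,\qquad \gamma_n=\frac{2G(X_n)u_n^2\Phi(-u_n)}{L(X_n)^2}\le Ce^{-u_n^2/4}.\tag{19}$$

We first dispose of very long steps. For $x=X_n$, the function

$$z\mapsto f(x+\sigma z)-f(x)-\sigma^2\|z\|^2$$

is $C\ell$-Lipschitz. Its Gaussian mean is $A(1-e^{-2\pi^2\sigma^2})\sum_i\cos2\pi x_i\ge0$. Also $P(\|\mathcal N_n\|^2<d/2)\le e^{-cd}$. By Gaussian concentration, the success probability is at most $e^{-cd}+e^{-c\ell^2}$. So w.h.p. no step with $\ell_n>\ln d$ is accepted up to iteration $Td$.

By (13), there is $G_*=G_*(T,s)>0$ such that $\bar G\ge2G_*$ on $[0,T]$ for every schedule with $\alpha\le1$. Modify the rule by replacing each $\ell_n>\ln d$ by $0$. Freeze it if $R(X_0)>1$, if the original run has accepted such a step, or as soon as $G(X_n)<G_*$. Proposition 1 applies to the modified run and shows that w.h.p. $G$ never falls below $G_*$. Hence the two runs coincide w.h.p. up to iteration $Td$.

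Let $U\ge1$. If $0<u_n\le U$, Lemma 1 gives

$$\alpha_nG(X_n)-\gamma_nL(X_n)=\gamma_nL(X_n)\,\frac{m(u_n)-u_n}{u_n}\ge\frac{c\gamma_n}{U^2}.$$

For $u_n>U$ the left side is nonnegative, and (19) bounds $\gamma_n$. Integrating (6), we obtain w.h.p.

$$v(T)\le CU^2+CTe^{-U^2/4}.\tag{20}$$

The choice $U=2\sqrt{\ln T}$ gives $v(T)\le C\ln T$.

Suppose that $P(N_\varepsilon\le Td)$ does not tend to zero for some sequence of rules. By Proposition 1 we can select, along a sequence of dimensions, realized schedules with three properties: $v(T)\le C\ln T$, $\bar R(T)\le\varepsilon+o(1)$, and $\bar R$ is within $o(1)$ of a nonincreasing function. By compactness and Lemma 2, a limit point of these schedules is elitist and satisfies $v(T)\le C\ln T$ and $\bar R(T)\le\varepsilon$. Proposition 3 then gives $\varepsilon\ge\varepsilon^{1-\eta/D+o(1)}$ as $\varepsilon\to0$. This is false for small $\varepsilon$.

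2. Here $\Lambda=\varepsilon^{-D-\eta}$. Let $\nu$ be the first $n$ such that $R(X_n)\le\varepsilon$ or $G(X_n)<R(X_n)/\ln^2\Lambda$. Lemma 5, with $G_*=\varepsilon/\ln^2\Lambda$, gives $\nu\le de^{2\Lambda}$ w.h.p.

For some $\eta'>0$ and all small $\varepsilon$, we have $\varepsilon/2\ge\Lambda^{-1/D+\eta'}$. So w.h.p. the hypotheses of Proposition 4 hold with $\eta'$ and $t_*=\nu/d$. Its conclusion gives $G(X_\nu)\ge R(X_\nu)/\ln^2\Lambda$ w.h.p. Therefore $R(X_\nu)\le\varepsilon$. □

**Corollary 1.** *Take the initial law of Theorem 2(1). For each $p_1>0$ there is $\varepsilon_1>0$ such that $N_{\varepsilon_1}/d\to\infty$ in probability, for every rule satisfying $P(\delta_n=1\mid\mathcal F_n)\ge p_1$ at all steps.*

*Proof.* By Proposition 1(1), $u_n$ is bounded by a constant $U$ depending only on $p_1$. The second term of (20) is then absent. The proof above bounds $R(X_{\lfloor Td\rfloor})$ below, w.h.p., by a positive constant independent of $T$. □

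## 5 Discussion and conclusion

Elitism constrains only the total value of $f$. In large dimension, a few coordinates can climb a barrier while the others pay for it. By (7) and Lemma 1, the approximating diffusion loses at most two nats of entropy per accepted step, whatever the length of that step. Longer steps thus provide more diffusion for the same loss of entropy, which amounts to slower cooling.

On the sphere, maximizing the one-step gain is optimal [4]. On the Rastrigin function, the limiting gain $\alpha G-\gamma L$ is maximal at the familiar success probability $0.27$. Corollary 1 shows that this choice stalls at a positive residual on the time scale $d$. The rule attaining the optimal exponent accepts very few offspring instead.

Several ingredients have predecessors.

- Diffusion limits of the random walk Metropolis algorithm are due to Roberts, Gelman and Gilks [17] and, out of equilibrium, to Jourdain, Lelièvre and Miasojedow [18]. The coefficients (4) are the zero-temperature limit of those in [18], which treats product targets and a fixed step-size. Proposition 1 allows interacting coordinates and adaptive step-sizes.
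- Whitelam et al. [19] derived the small-step Langevin description of elitist mutation, which is the case $u=0$ of (4).
- The use of the other coordinates as a heat bath is the idea of microcanonical simulation [20]. Lemma 4 is in the spirit of Holley's free energy method [21].
- The ratio $D$ of barrier to gap is the exponent found by Huse and Fisher [22] for slow cooling, and it is Catoni's difficulty [23] of a finite landscape. In those works it governs the annealing time. For the elitist ES it governs the logarithm of the number of evaluations per coordinate.

The results have limits. The accuracy $\varepsilon$ is fixed before $d$ tends to infinity, so a small fraction of the coordinates may remain in wrong wells. The success rule carries an upper limit on the step-size. The lower bound is proved for narrow initial laws centered at the optimum. Finally, the constant in Theorem 1 can be enormous, and Theorem 2 shows that no step-size rule avoids this. The optimal time needed to place every coordinate in the right well remains open.
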